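# Identifying a Shared Response Function from Firing Rates in Linear-Nonlinear Poisson Networks: Two Loops Suffice, One Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Hawkes network, firing rates and integrated spike train cumulants do not depend on the time course of the synapses. With a nonlinear gain function they do, through the loop integrals. We ask how much of the time course these integrals retain. We assume that all synapses share one bounded causal response function with unit area and finite first absolute moment.

The one-loop diagrams of all integrated cumulants, in all stable networks, retain exactly the distribution of the values of its Fourier transform. This identifies a nonnegative response function among nonnegative ones. If sign changes are allowed, every response function with a rational transfer function has infinitely many others with the same one-loop predictions. We list them all for the exponential and the α-function.

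Two loops remove the ambiguity. For any known smooth, bounded, nonconstant gain function, the one- and two-loop rate corrections of an explicit weakly coupled circuit of nine nodes, as functions of constant inputs, determine the response function. So do the exact stationary rates of this circuit, when its nodes are populations whose size runs through an unbounded sequence.

**Keywords:** Linear-nonlinear Poisson model; Loop integrals; Identifiability; Reactance transformation

## 1 Introduction

Spike counts in long time windows are among the easiest quantities to measure in a neuronal network. The time course of a synapse, in contrast, seems to require spike timing. For linear Hawkes processes it does: integrated cumulants of every order depend on the interaction kernels only through their areas [1, 2], a fact used for network inference in [3]. Accordingly, existing results on the identification of kernels rely on time-resolved data. Examples are the law of the whole process [4], the spectrum of binned counts [5], and cross-spectra at high frequencies [6].

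A nonlinear neuron converts input fluctuations into a change of its mean rate, so that the rate depends on synaptic time constants [7]. For the linear-nonlinear Poisson (LNP) cascade model, such effects are organized by the loop expansion [8, 9]. Kordovan and Rotter [10] evaluated its one-loop integrals in closed form for exponential and α-shaped response functions.

Their formulas contain a coincidence. For a single self-coupled neuron, the two response functions give the same one-loop rate correction at every working point, once their time constants are matched. This suggests an inverse question, which we have not found in the literature. Do time-averaged statistics determine the shape of the response function, and if so, at which loop order?

Here we show that the answer is two loops. We consider a response function that is shared by all synapses, is bounded and causal, and has unit area and finite first absolute moment. Theorem 1 identifies the information contained in the one-loop diagrams. Theorem 2 shows that it suffices among nonnegative response functions, but not among sign-changing ones, such as the filters fitted in [11]. Theorem 3 shows that the rates of one weakly coupled circuit, up to two loops, always suffice. It needs no parametric form, sign condition or genericity of the response function.

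Several ingredients are classical. The one-loop symmetry comes from Boole's measure-preserving substitution [12–14], which in circuit theory is a Foster reactance function [15]. Invariants of linear filters under such substitutions appear in [16, 17]. Our two-loop argument ends in an additive functional equation, as does reconstruction from triple correlations [18]. There, however, the frequencies are known, whereas here they have been integrated out. That nonlinear interactions can solve an inverse problem which the linearized model leaves open is familiar from wave equations [19].

## 2 Spiking Model and Methods

### 2.1 Linear-nonlinear Poisson cascade model

A real function $h$ is an *admissible response function* if it is measurable and bounded, vanishes for $t\le 0$, and satisfies
$$\int (1+t)\,|h(t)|\,dt<\infty,\qquad \int h(t)\,dt=1 .$$
Functions that agree almost everywhere are identified. The transfer function is $H(s)=\int h(t)e^{-st}dt$, and $\hat h(\omega)=H(i\omega)$. For a second response function $g$ we write $G$ and $\hat g$.

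The function $H$ is holomorphic for $\operatorname{Re}s>0$, continuously differentiable up to the imaginary axis, and tends to $0$ at infinity. Moreover $H(0)=1$ and $\hat h(-\omega)=\overline{\hat h(\omega)}$. We repeatedly use a consequence of Schwarz reflection:

**(U)** A function that is holomorphic for $\operatorname{Re}s>0$, continuous up to the imaginary axis, and zero on an interval of that axis vanishes identically.

The gain function $\phi:\mathbb R\to[0,\infty)$ is of class $C^5$ and is bounded together with its first five derivatives. The network has $n$ nodes, a real weight matrix $W$ and constant inputs $b_i$. For $0<\varepsilon\le1$, the counting process $N_i$ has intensity
$$\lambda_i(t)=\varepsilon^{-1}\phi(x_i(t)),\qquad x_i(t)=b_i+\varepsilon\sum_j W_{ij}\int h(t-u)\,dN_j(u). \tag{1}$$
For $\varepsilon=1$ this is the model of [9, 10]. For $\varepsilon=1/K$, it describes the pooled spikes of an ordinary LNP network with $K$ neurons per node and weights $W_{ij}/K$.

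We call the network *weakly coupled* if
$$\kappa=\|\phi'\|_\infty\,\|h\|_1\,\max_i\sum_j|W_{ij}|<1 .$$
A nonlinear Hawkes process has a unique stationary law of finite intensity whenever the matrix formed by the Lipschitz constants times the $L^1$ norms of the kernels has spectral radius below one [20, Theorem 7]. This applies here. We denote stationary expectations by $\langle\cdot\rangle$ and the firing rate per neuron by $r_i^\varepsilon=\langle\phi(x_i)\rangle$.

The working point $\bar x$ solves $\bar x=b+W\phi(\bar x)$. By contraction, $b\mapsto\bar x$ is a bijection. It does not depend on $h$, so we label inputs by their working points.

Put $\phi_i^{(k)}=\phi^{(k)}(\bar x_i)$ and $\Phi=\operatorname{diag}(\phi_i^{(1)})$. The zero-frequency propagator and the loop edge of [10] are
$$\Delta=(1-\Phi W)^{-1},\qquad E=\sum_{k\ge1}W(\Phi W)^{k-1}h^{\star k},\qquad \hat E=\hat h\,W(1-\hat h\,\Phi W)^{-1}. \tag{2}$$
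Here $\star$ denotes convolution. The series converges in $L^1\cap L^\infty$ under weak coupling. The formula for $\hat E$ makes sense at every *stable* working point, that is, whenever $\det(1-H(s)\Phi W)\neq0$ for $\operatorname{Re}s\ge0$.

### 2.2 Loop expansion of the firing rates

With the scaling (1), the Feynman rules give a factor $\varepsilon^{-1}$ to each vertex and a factor $\varepsilon$ to each loop edge. The $L$-loop correction to $r^\varepsilon$ is therefore its term of order $\varepsilon^L$, as in the system-size expansion [21]. We derive the first two terms directly, with an error bound.

For a vector-valued process $Y$ define, with componentwise products,
$$
\begin{aligned}
P_2[Y]&=\tfrac12\phi^{(2)}Y^2, & U&=E\star P_2[Y],\\
P_3[Y]&=\phi^{(2)}YU+\tfrac16\phi^{(3)}Y^3, & V&=E\star P_3[Y],\\
P_4[Y]&=\phi^{(2)}\big(YV+\tfrac12U^2\big)+\tfrac12\phi^{(3)}Y^2U+\tfrac1{24}\phi^{(4)}Y^4 .
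\end{aligned}\tag{3}
$$
Let $Z$ be the centered Gaussian process with covariance
$$\langle Z_i(t)Z_j(t')\rangle=\sum_l\phi_l^{(0)}\int E_{il}(t-u)E_{jl}(t'-u)\,du. \tag{4}$$

**Proposition 1.** *In a weakly coupled network,*
$$r^\varepsilon=\phi^{(0)}+\varepsilon r^{(1)}+\varepsilon^2r^{(2)}+O(\varepsilon^{5/2}),$$
*where*
$$r^{(1)}=\Delta A\phi^{(0)},\qquad A_{il}=\frac{\phi_i^{(2)}}{4\pi}\int|\hat E_{il}|^2d\omega,\qquad r^{(2)}=\Delta\big(B\phi^{(0)}+\langle P_4[Z]\rangle\big), \tag{5}$$
*and the matrix $B$ is specified in the proof. If node $j$ has no incoming connections, then $\Delta$, $E$, $A$, $B$ and the coefficients of the quadratic form $\phi^{(0)}\mapsto\langle P_4[Z]\rangle$ do not depend on $\bar x_j$.*

The expression for $r^{(1)}$ is the one-loop formula of [9, 10].

*Proof.* Put $\delta=\sqrt\varepsilon$ and $dM_l=\delta(dN_l-\lambda_l\,dt)$. For a deterministic vector function $f\in L^1\cap L^\infty$, let $M(f)=\sum_l\int f_l\,dM_l$. The exponential supermartingale of a point process and the bound $\lambda_l\le\|\phi\|_\infty/\varepsilon$ give
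$$\langle e^{\pm M(f)}\rangle\le\exp\Big(\tfrac12\|\phi\|_\infty\, e^{\|f\|_\infty}\sum_l\|f_l\|_2^2\Big).$$
Hence all moments of $M(f)$ are bounded uniformly in $\varepsilon$.

The fluctuation $y=(x-\bar x)/\delta$ satisfies
$$y=Wh\star dM+\delta^{-1}Wh\star\big(\phi(x)-\phi^{(0)}\big).$$
Therefore $\max_i\|y_i\|_{L^q}\le C_q+\kappa\max_i\|y_i\|_{L^q}$ for $1\le q<\infty$. These norms are finite because $\phi$ is bounded, so they are bounded uniformly in $\varepsilon$. Random error terms below are understood in every $L^q$.

Define $\rho$ by $\phi(x)=\phi^{(0)}+\delta\Phi y+\varepsilon\rho$. Solving the linear part of the equation for $y$ gives
$$y=Y+\delta E\star\rho,\qquad Y=E\star dM .$$
Since $\langle Y\rangle=0$ and $1+\Phi\hat E(0)=\Delta$, we obtain
$$r^\varepsilon=\phi^{(0)}+\varepsilon\Delta\langle\rho\rangle. \tag{6}$$
By Taylor's theorem,
$$\rho=\tfrac12\phi^{(2)}y^2+\tfrac{\delta}{6}\phi^{(3)}y^3+\tfrac{\delta^2}{24}\phi^{(4)}y^4+O(\delta^3).$$
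Successive substitution yields $y=Y+\delta U+\delta^2V+O(\delta^3)$ and
$$\rho=P_2[Y]+\delta P_3[Y]+\delta^2P_4[Y]+O(\delta^3). \tag{7}$$
Each $P_k[Y]$ is an integral of products of $k$ variables $M(f)$ against a finite signed measure. The functions $f$ are shifted and reflected rows of $E$, and the measure does not depend on $\varepsilon$.

It remains to compute the moments of these products. Let $M_a(t)=M(f_a1_{(-\infty,t)})$. At a spike of node $k$, this process jumps by $\delta f_{ak}(t)$. The product rule and compensation of the jumps give
$$\Big\langle\prod_aM(f_a)\Big\rangle=\sum_{|J|\ge2}\delta^{|J|-2}\sum_k\int\prod_{a\in J}f_{ak}(t)\,\Big\langle\phi(x_k(t))\prod_{a\notin J}M_a(t)\Big\rangle dt,$$
where $J$ runs over subsets of the factors.

For two factors, the right side equals $\sum_kr_k^\varepsilon\int f_{1k}f_{2k}$. By Plancherel's theorem, $\langle P_2[Y]\rangle=Ar^\varepsilon$.

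For three factors, insert $\phi(x_k)=\phi_k^{(0)}+\delta\phi_k^{(1)}Y_k+O(\varepsilon)$ and use the formula for two factors. The result is
$$\delta\sum_l\phi_l^{(0)}\Big[\int f_{1l}f_{2l}f_{3l}+\sum_{\text{cyclic}}\sum_k\phi_k^{(1)}\int f_{1k}f_{2k}\,(E_{kl}\star f_{3l})\Big]+O(\varepsilon). \tag{8}$$
Thus $\langle P_3[Y]\rangle=\delta\,T\phi^{(0)}+O(\varepsilon)$, where the matrix $T$ is obtained by inserting the bracket of (8) into (3).

For four factors, only the terms with $|J|=2$ are not $O(\delta)$. In them we may replace $\phi(x_k)$ by $\phi_k^{(0)}$. The terms for $J$ and its complement are then the two time orderings of one Wick pairing. Hence $\langle P_4[Y]\rangle=\langle P_4[Z]\rangle+O(\delta)$.

Inserting these three results into (6) and (7) proves (5) with $B=A\Delta A+T$.

Finally, suppose that row $j$ of $W$ vanishes. Then $\Phi W$ does not involve $\bar x_j$, and row $j$ of $E$ vanishes. Every derivative $\phi_j^{(k)}$ with $k\ge1$ in (3), (5) and (8) therefore multiplies zero. ∎

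The coefficients (5) involve $\phi$ only near the working point. Our results about them therefore also cover the rectified quadratic gain of [10] at positive working points, and the exponential gain. One simply modifies these functions outside a compact interval.

## 3 Results

### 3.1 A coincidence in the simplest loop integral

For real $\xi$ write
$$D_\xi(\omega)=\frac{\hat h(\omega)}{1-\xi\hat h(\omega)},\qquad k_\xi(z)=\Big|\frac z{1-\xi z}\Big|^2 .$$
Consider one node with self-coupling $w$ and $\xi=w\phi^{(1)}$. Its correction $r^{(1)}$ depends on $h$ only through $\int|D_\xi|^2d\omega$.

For the exponential with time constant $\tau_e$ and the α-function with time constant $\tau_\alpha$, the two-point integrals of [10] at equal eigenvalues reduce to
$$\frac{\pi}{\tau_e(1-\xi)}\qquad\text{and}\qquad\frac{\pi}{2\tau_\alpha(1-\xi)} .$$
For $\tau_e=2\tau_\alpha$, they agree identically in $\xi$.

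To see what larger networks can distinguish, define the *Nyquist measure* of $h$ by
$$\mu_h(\mathcal A)=\operatorname{Leb}\{\omega\in\mathbb R:\hat h(\omega)\in\mathcal A\}$$
for Borel sets $\mathcal A\subset\mathbb C\setminus\{0\}$. It records how much bandwidth is spent on each part of the Nyquist curve $\hat h(\mathbb R)$. It is invariant under complex conjugation, its support in $\mathbb C\setminus\{0\}$ is $\hat h(\mathbb R)\setminus\{0\}$, and $\int|z|^2d\mu_h=2\pi\|h\|_2^2$.

We compare two admissible response functions $h$ and $g$ under the following assumption.

**(A)** The norms $\|h\|_1$ and $\|g\|_1$ are at most $R$. The derivatives $\phi'$ and $\phi''$ have no zeros in the open interval $X$. The weight $w>0$ satisfies $3wR\|\phi'\|_\infty<1$.

Every nonconstant gain function as in Section 2.1 has such an interval $X$. The set $\Xi=w\phi'(X)$ is then an open subinterval of $(-1/R,1/R)$ that does not contain $0$.

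**Lemma 1.** *The functions $z\mapsto|1-\xi z|^{-2}|1-\eta z|^{-2}$ with $\xi,\eta\in\Xi$ span a dense subspace of the conjugation-invariant continuous functions on $\{|z|\le R\}$.*

*Proof.* Let a finite signed measure annihilate these functions. The integrals are real-analytic in $(\xi,\eta)\in(-1/R,1/R)^2$, so they vanish on the whole square. Expanding at the origin shows that the measure annihilates all products $e_ae_b$, where $e_a=\sum_{j=0}^az^j\bar z^{\,a-j}$. With $e_{-1}=0$,
$$e_ae_b-e_{a+1}e_{b-1}=|z|^{2b}e_{a-b}\quad(a\ge b\ge0),\qquad e_c-|z|^2e_{c-2}=z^c+\bar z^{\,c}\quad(c\ge1).$$
The measure therefore annihilates every symmetric polynomial in $z$ and $\bar z$. The Stone–Weierstrass and Hahn–Banach theorems finish the proof. ∎

### 3.2 General one-loop diagrams

**Theorem 1.** *For admissible $h$ and $g$ under (A), the following are equivalent.*

1. *$\mu_h=\mu_g$.*
2. *For every network, every gain function and every working point that is stable for both $h$ and $g$, each one-loop diagram of each integrated cumulant has the same value for $h$ and $g$.*
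3. *The two-node chain $W=w\begin{pmatrix}1&0\\1&1\end{pmatrix}$ has the same correction $r^{(1)}$ for $h$ and $g$ at all $\bar x\in X^2$.*

Diagrams are evaluated by the Feynman rules of [9, 10].

*Proof.* (1)⇒(2). In an integrated cumulant, all external frequencies vanish. By frequency conservation, every edge outside the unique cycle carries frequency zero. Such an edge depends on $h$ only through $\hat h(0)=1$.

The cycle consists of at least two loop edges, since an edge from a vertex to itself vanishes by causality. Each carries frequency $\omega$ or $-\omega$, and so contributes an entry of $\hat E(\omega)$ or its conjugate. By (2), the diagram equals
$$\int\Psi(\hat h(\omega))\,d\omega=\int\Psi\,d\mu_h$$
for a function $\Psi$ that does not depend on $h$. By stability, $\Psi(z)=O(|z|^2)$ on the Nyquist curve, so the integral converges.

(2)⇒(3). Weak coupling implies stability, and $r^{(1)}$ is a one-loop diagram.

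(3)⇒(1). Put $\xi_i=w\phi_i^{(1)}$. Then
$$\hat E_{11}=wD_{\xi_1},\qquad \hat E_{22}=wD_{\xi_2},\qquad \hat E_{12}=0,\qquad \hat E_{21}=\frac{w\hat h}{(1-\xi_1\hat h)(1-\xi_2\hat h)} .$$
The matrix $\Delta$ does not depend on $h$, and neither $\phi$ nor $\phi''$ vanishes on $X$. The first component of $\Delta^{-1}r^{(1)}$ therefore determines $\int|D_\xi|^2d\omega$ for all $\xi\in\Xi$. The second component then determines
$$\int\frac{|z|^2\,d\mu_h(z)}{|1-\xi_1z|^2\,|1-\xi_2z|^2},\qquad \xi_1,\xi_2\in\Xi .$$
By Lemma 1, these numbers determine the finite conjugation-invariant measure $|z|^2\mu_h$. ∎

Thus the rates of two nodes already contain all the information about $h$ that one loop can provide. By Section 3.1, the rate of one node does not: the Nyquist curves of the exponential and the α-function are a circle and a cardioid.

### 3.3 Response functions with the same Nyquist measure

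We call
$$F(s)=s+\sum_{k=1}^m\frac{c_ks}{s^2+\Omega_k^2},\qquad m\ge0,\quad c_k>0,\quad 0<\Omega_1<\dots<\Omega_m, \tag{9}$$
a *normalized reactance function*.

**Theorem 2.** *Let $h$ be admissible.*

*(a) If $H$ is rational and $F$ has the form (9), then $H\circ F$ is the transfer function of an admissible $g$ with $\mu_g=\mu_h$. The two have the same stable working points, and $g\ne h$ if $m\ge1$.*

*(b) If $H$ is injective and has no zeros on $\operatorname{Re}s\ge0$, then every admissible $g$ with $\mu_g=\mu_h$ satisfies $G=H\circ F$ for some $F$ of the form (9).*

*(c) If $h$ and $g$ are both admissible and nonnegative, and $\mu_h=\mu_g$, then $h=g$.*

*Proof.* Let $\mathbb D$ be the closed right half-plane together with $\infty$. It is a closed disc on the Riemann sphere.

(a) We have $F(i\omega)=i\psi(\omega)$ with
$$\psi(\omega)=\omega-\sum_k\frac{c_k}2\Big(\frac1{\omega-\Omega_k}+\frac1{\omega+\Omega_k}\Big).$$
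We recall the argument for Boole's identity [12, 14]. The function $\psi$ increases from $-\infty$ to $\infty$ on each of the $2m+1$ intervals cut out by its poles. By Vieta's formula, the $2m+1$ solutions of $\psi(\omega)=u$ sum to $u$. The preimage of an interval therefore has the same total length as the interval, so $\psi$ preserves Lebesgue measure.

Since $\operatorname{Re}F(s)$ has the sign of $\operatorname{Re}s$, the function $F$ maps $\mathbb D$ onto itself. Thus $G=H\circ F$ is a real rational function without poles in $\mathbb D$, with $G(0)=1$ and $G(\infty)=0$. Its inverse Laplace transform $g$ is admissible, and $\hat g=\hat h\circ\psi$ gives $\mu_g=\mu_h$. Stability is unchanged because $G(\mathbb D)=H(\mathbb D)$. Finally, $\deg G=(2m+1)\deg H$.

(b) The function $H$ maps $\mathbb D$ homeomorphically onto the closed region bounded by the Jordan curve $\Gamma=H(\partial\mathbb D)$. Equality of the supports of $\mu_g$ and $\mu_h$ gives $G(\partial\mathbb D)=\Gamma$. The image of the open half-plane under $G$ is bounded and open, and its boundary lies in $\Gamma$. It therefore lies inside $\Gamma$.

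Consequently $F=H^{-1}\circ G$ is a continuous self-map of $\mathbb D$ that is holomorphic inside and preserves the boundary. After a Cayley transform it is a finite Blaschke product, so it is rational. It commutes with conjugation and fixes $0$ and $\infty$.

Because $\operatorname{Re}F(s)$ has the sign of $\operatorname{Re}s$, its poles are simple and lie on $\partial\mathbb D$, and its finite poles have positive residues. This gives Foster's form [15], namely $F=aF_0$ with $a>0$ and $F_0$ as in (9). Boole's identity yields $\mu_g=\mu_h/a$, so $a=1$.

(c) Let $\bar t=\int t\,h(t)\,dt>0$, so that $\hat h'(0)=-i\bar t$. As $\omega\downarrow0$,
$$\operatorname{Im}\hat h(\omega)\sim-\bar t\,\omega,\qquad \frac{d}{d\omega}|1-\hat h(\omega)|^2\sim2\bar t^{\,2}\omega .$$
Outside any neighborhood of $0$, the function $\hat h$ stays away from $1$. Indeed, $|\hat h(\omega)|<1$ for $\omega\neq0$, and $\hat h$ vanishes at infinity.

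For small $\eta>0$, the set $\{|1-\hat h|\le\eta\}$ is therefore an interval $[-\omega_\eta,\omega_\eta]$, with
$$2\omega_\eta=\mu_h\{|1-z|\le\eta\}.$$
Moreover, $\hat h(\omega_\eta)$ is the only point in the support of $\mu_h$ with $|1-z|=\eta$ and $\operatorname{Im}z<0$. The same holds for $g$. Thus $\hat h=\hat g$ on an interval, and (U) gives $h=g$. ∎

#### 3.3.1 Example I: exponential response function

Take $H(s)=3/(s+3)$ and $F(s)=s+8s/(3s^2+1)$. Then $G(s)=(3s^2+1)/(s+1)^3$, and for $t>0$
$$h(t)=3e^{-3t},\qquad g(t)=(3-6t+2t^2)\,e^{-t}. \tag{10}$$
The first function is monotone and has first moment $1/3$. The second changes sign twice and has first moment $3$. Nevertheless, their tree-level and one-loop predictions for all integrated cumulants agree in every stable network.

At two loops they can differ. For a Poisson node of rate $p$ that drives one other node with weight $w$, Proposition 1 gives
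$$r_2^{(2)}=\tfrac16\phi_2^{(3)}pw^3\int h^3+\tfrac18\phi_2^{(4)}p^2w^4\Big(\int h^2\Big)^2 .$$
For (10), we have $\int h^2=\int g^2=3/2$, whereas $\int h^3=3$ and $\int g^3=649/243$.

#### 3.3.2 Example II: α-type response function

Both $(1+\tau s)^{-1}$ and $(1+\tau s)^{-2}$ satisfy the hypothesis of Theorem 2(b). In particular, the response functions with the Nyquist measure of the α-function are exactly those with transfer function $(1+\tau F(s))^{-2}$.

The closed forms of [10] for the rate correction, and for all fifteen covariance diagrams at zero frequency, apply unchanged to this whole family. Its first moments $2\tau(1+\sum_kc_k/\Omega_k^2)$ are unbounded. By Theorem 2(c), all its members other than the α-function change sign.

### 3.4 Two-loop correction to the rates

A two-loop diagram contains the frequencies $\omega$, $\nu$ and $\omega+\nu$. It is therefore sensitive to the addition of frequencies, which Boole's substitution does not respect. We now show that this removes every ambiguity.

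The *probe circuit* has nine nodes and the following connections.

| Connections | Weight |
|---|---|
| $1\to2\to3$ and $4\to5\to6$ | $w$ |
| $3\to7$ and $6\to7$ | $w$ |
| $3\to8$ and $6\to8$ | $-w$ |
| $7\to9$ and $8\to9$ | $w$ |
| self-connections at $2,3,5,6,7,8$ | $w$ |

Nodes 1 and 4 are Poisson sources. The two chains filter their noise in a way that can be tuned through the inputs. Nodes 7 and 8 receive the sum with opposite signs, so their linear responses cancel at node 9. Under (A), the circuit is weakly coupled.

**Theorem 3.** *Let $h$ and $g$ be admissible, and assume (A). If the corrections $r^{(1)}$ and $r^{(2)}$ of the probe circuit agree for $h$ and $g$ at all $\bar x\in X^9$, then $h=g$.*

The proof occupies the next two subsections.

#### 3.4.1 Isolating one two-loop integral

Put $\xi_i=w\phi_i^{(1)}$. Restrict to $\bar x_7=\bar x_8$, and write $\zeta=\xi_7=\xi_8$. Solving $\hat E=\hat hW(1+\Phi\hat E)$ row by row gives
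$$
\begin{aligned}
\hat E_{71}&=-\hat E_{81}=w\,\xi_2\xi_3\,D_{\xi_2}D_{\xi_3}D_\zeta, &\qquad \hat E_{97}&=\hat E_{98}=wD_\zeta,\\
\hat E_{74}&=-\hat E_{84}=w\,\xi_5\xi_6\,D_{\xi_5}D_{\xi_6}D_\zeta, & \hat E_{9j}&=0\quad(j\ne7,8).
\end{aligned}\tag{11}
$$
Let $S_1=|\hat E_{71}|^2$ and $S_4=|\hat E_{74}|^2$.

Now vary only $\bar x_1$ and $\bar x_4$. The source rates $p_1=\phi_1^{(0)}$ and $p_4=\phi_4^{(0)}$ then range over an open square. By the last statement of Proposition 1, both $\Delta^{-1}r^{(1)}$ and $\Delta^{-1}r^{(2)}$ are polynomials in $(p_1,p_4)$. Their coefficients agree for $h$ and $g$.

The coefficient of $p_1$ in $(\Delta^{-1}r^{(1)})_7$ is
$$\frac{\phi_7^{(2)}}{4\pi}\int S_1\,d\omega=\frac{\phi_7^{(2)}w^2\xi_2^2\xi_3^2}{4\pi}\int k_{\xi_2}k_{\xi_3}k_\zeta\,d\mu_h .$$
Fix $\zeta$ and apply Lemma 1 to the finite measure $|z|^4k_\zeta\,\mu_h$. This gives
$$\mu_h=\mu_g. \tag{12}$$

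Next consider the coefficient of $p_1p_4$ in $(\Delta^{-1}r^{(2)})_9$. The term $B\phi^{(0)}$ does not contribute to it. In the quadratic form $\langle P_4[Z]\rangle$, this coefficient is unchanged if we delete all summands with $l\ne1,4$ from (4).

After this deletion, (11) gives $Z_8=-Z_7$ and $Z_9=0$. By (3),
$$P_4[Z]_9=\tfrac12\phi_9^{(2)}U_9^2,\qquad U_9=\phi_7^{(2)}\,E_{97}\star Z_7^2 .$$
The process $Z_7$ has power spectrum $S=p_1S_1+p_4S_4$. Wick's formula yields
$$\langle U_9^2\rangle=\Big(\frac{w\phi_7^{(2)}}{2\pi}\Big)^2\iint S(\omega)S(\nu)\Big[k_\zeta(1)+2k_\zeta\big(\hat h(\omega+\nu)\big)\Big]d\omega\,d\nu .$$
The term containing $k_\zeta(1)$ is fixed by (12), and all prefactors are nonzero. It follows that
$$\Theta_h=\iint(k_{\xi_2}k_{\xi_3}k_\zeta)\big(\hat h(\omega)\big)\;(k_{\xi_5}k_{\xi_6}k_\zeta)\big(\hat h(\nu)\big)\;k_\zeta\big(\hat h(\omega+\nu)\big)\,d\omega\,d\nu$$
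satisfies
$$\Theta_h=\Theta_g\qquad\text{for all }\xi_2,\xi_3,\xi_5,\xi_6,\zeta\in\Xi. \tag{13}$$
Diagrammatically, $\Theta_h$ is the box diagram $\mathcal M^{15}$ of [10] with its two outgoing legs joined at node 9.

#### 3.4.2 Uniqueness of the response function

We show that (12) and (13) imply $h=g$. Write $z^\sharp=(\operatorname{Re}z,|z|^2)$. Two complex numbers have the same image under $\sharp$ exactly when they are equal or conjugate.

*Step 1: Orientation of the Nyquist curves.* By (12), the functions $|\hat h|$ and $|\hat g|$ have the same maximum $m_*$. Let $|\hat h(\omega_0)|=m_*$. The harmonic function
$$1-\operatorname{Re}\big(H(s)/H(i\omega_0)\big)$$
is positive for $\operatorname{Re}s>0$ and vanishes at $i\omega_0$. By Hopf's boundary lemma, its inward normal derivative there is positive. Equivalently,
$$\operatorname{Im}\frac{\hat h'(\omega_0)}{\hat h(\omega_0)}=\operatorname{Re}\frac{H'(i\omega_0)}{H(i\omega_0)}<0 .$$
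The same holds at every maximum of $|\hat g|$.

By compactness, there is $m_0\in(0,m_*)$ such that the arguments of $\hat h$ and $\hat g$ have negative derivative on the compact sets
$$Q_h=\{|\hat h|\ge m_0\},\qquad Q_g=\{|\hat g|\ge m_0\},$$
respectively. In particular, $\hat h$ and $\hat g$ are locally injective there. The maps $\hat h^\sharp$ on $Q_h$ and $\hat g^\sharp$ on $Q_g$ therefore have finite fibers.

*Step 2: Matching triples of values.* Fix $\zeta$, and apply Lemma 1 to (13), first in $(\xi_2,\xi_3)$ and then in $(\xi_5,\xi_6)$. The remaining weight $|z|^4k_\zeta(z)$ is a positive function of $z^\sharp$ for $z\ne0$, so it can be divided out. Hence the image of the measure
$$k_\zeta\big(\hat h(\omega+\nu)\big)\,d\omega\,d\nu\quad\text{on }Q_h^2$$
under $(\omega,\nu)\mapsto(\hat h^\sharp(\omega),\hat h^\sharp(\nu))$ equals the corresponding image for $g$.

By (12), Lebesgue measure on $Q_h$ and on $Q_g$ has the same image $\bar\mu$ under $\hat h^\sharp$ and $\hat g^\sharp$. Disintegrate both over $\bar\mu$. This gives probability measures $\pi_u$ and $\tilde\pi_u$ on the finite fibers over $u$. For $\bar\mu\otimes\bar\mu$-almost every $(u,v)$, and all rational $\zeta\in\Xi$,
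$$\sum_{\omega,\nu}\pi_u(\omega)\pi_v(\nu)\,k_\zeta\big(\hat h(\omega+\nu)\big)=\sum_{\tilde\omega,\tilde\nu}\tilde\pi_u(\tilde\omega)\tilde\pi_v(\tilde\nu)\,k_\zeta\big(\hat g(\tilde\omega+\tilde\nu)\big). \tag{14}$$

Both sums are finite, so (14) is an identity between rational functions of $\zeta$. For $z\ne0$, the function
$$\zeta\mapsto k_\zeta(z)=\frac{|z|^2}{(1-\zeta z)(1-\zeta\bar z)}$$
has poles exactly at $1/z$ and $1/\bar z$. Terms with different $z^\sharp$ have no pole in common. Terms with the same $z^\sharp$ are positive multiples of each other. No pole can cancel, so every nonzero value of $z^\sharp$ occurring with positive weight on the left also occurs on the right.

Almost every $\omega\in Q_h$ is an atom of the measure on its own fiber. Thus, for almost every $(\omega,\nu)\in Q_h^2$ with $\hat h(\omega+\nu)\ne0$, there are $\tilde\omega,\tilde\nu\in Q_g$ such that
$$\hat g^\sharp(\tilde\omega)=\hat h^\sharp(\omega),\qquad\hat g^\sharp(\tilde\nu)=\hat h^\sharp(\nu),\qquad\hat g^\sharp(\tilde\omega+\tilde\nu)=\hat h^\sharp(\omega+\nu). \tag{15}$$
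By (U), the function $\hat h$ is nonzero on a dense open set. These pairs $(\omega,\nu)$ are therefore dense in the interior of $Q_h^2$.

Changing the signs of both $\tilde\omega$ and $\tilde\nu$ preserves (15). We may thus assume that $\hat g(\tilde\omega)=\hat h(\omega)$, and that $\hat g(\sigma\tilde\nu)=\hat h(\nu)$ for some $\sigma\in\{1,-1\}$.

*Step 3: One branch of the matching is affine.* Fix a maximum $\omega_0$ of $|\hat h|$, and a branch of the argument near $z_0=\hat h(\omega_0)$. The point $z_0$ has finitely many preimages under $\hat g$. On a small interval $J_j$ around the $j$-th of them, $\arg\hat g$ is a $C^1$ diffeomorphism with negative derivative.

On a sufficiently small open interval $I\subset Q_h$ around $\omega_0$, define
$$\beta_j=\big(\arg\hat g|_{J_j}\big)^{-1}\circ\arg\hat h .$$
These functions are $C^1$, and $\beta_j'>0$ by Step 1. After shrinking $I$, compactness of $Q_g$ ensures that every solution $\tilde\omega$ of $\hat g(\tilde\omega)=\hat h(\omega)$ with $\omega\in I$ lies in some $J_j$. It then equals $\beta_j(\omega)$.

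For each $(j,l,\sigma)$, consider the relatively closed subset of $I^2$ on which
$$\hat g(\beta_j(\omega))=\hat h(\omega),\qquad\hat g^\sharp\big(\beta_j(\omega)+\sigma\beta_l(\nu)\big)=\hat h^\sharp(\omega+\nu). \tag{16}$$
By Step 2, these finitely many sets cover a dense subset of $I^2$, and hence all of $I^2$. One of them therefore contains an open rectangle $I_1\times I_2$.

On this rectangle, differentiate the second identity of (16) in $\omega$ and in $\nu$. With $\mathbf d$ denoting the derivative of $\hat g^\sharp$ at $\beta_j(\omega)+\sigma\beta_l(\nu)$, we get
$$\beta_j'(\omega)\,\mathbf d=(\hat h^\sharp)'(\omega+\nu)=\sigma\beta_l'(\nu)\,\mathbf d .$$
The derivative $(\hat h^\sharp)'$ is nonzero on a dense open set. Otherwise $\hat h$ would be constant on an interval, and (U) would make $H$ constant, although $H(0)=1$ and $H(\infty)=0$.

Hence $\beta_j'(\omega)=\sigma\beta_l'(\nu)$ on a dense subset of the rectangle, and by continuity on all of it. So $\beta_j'$ is constant on $I_1$. The first identity of (16) becomes
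$$\hat h(\omega)=\hat g(a\omega+c)\qquad(\omega\in I_1), \tag{17}$$
with $a>0$ and $c\in\mathbb R$.

*Step 4: Conclusion.* Since $a>0$, principle (U) applies to $H(s)-G(as+ic)$. Thus (17) holds for all real $\omega$.

Both $|\hat h|$ and $|\hat g|$ are even. Therefore $|\hat g|$ is symmetric about $0$ and about $c$, and so it is invariant under translation by $2c$. Since $\hat g(0)=1$ and $\hat g$ vanishes at infinity, $c=0$.

Finally, (12) gives $\int|\hat h|^2=\int|\hat g|^2$, so $a=1$. Thus $h=g$, which proves Theorem 3. ∎

### 3.5 Exact firing rates

The preceding results carry over to the spiking process itself.

**Corollary 1.** *Let $h\ne g$ be admissible, let $\phi$ be a bounded gain function as in Section 2.1, and assume (A).*

*(a) There is a constant input for which the exact rates $r_h^\varepsilon$ and $r_g^\varepsilon$ of the probe circuit differ for all sufficiently small $\varepsilon$.*

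*(b) If $\mu_h\ne\mu_g$, there is an input for which the rates of the two-node chain differ by a quantity of exact order $\varepsilon$. If $\mu_h=\mu_g$, the difference is $O(\varepsilon^2)$ in every network that is weakly coupled for both, and it has exact order $\varepsilon^2$ for some input to the probe circuit.*

*(c) Suppose also that $\phi$ is real-analytic on $X$, and let $n\ge9$. For Lebesgue-almost every pair $(W,\bar x)$ with $R\|\phi'\|_\infty\max_i\sum_j|W_{ij}|<1$ and $\bar x\in X^n$, the exact rates differ for all sufficiently small $\varepsilon$.*

*Proof.* Parts (a) and (b) follow from Proposition 1 and Theorems 1 and 3.

For (c), the parameter set is open and convex. The series (2) depends analytically on $(W,\Phi)$, with values in $L^1\cap L^\infty$. By (3), (5) and (8), the coefficients $r^{(1)}$ and $r^{(2)}$ are finite sums of bounded multilinear expressions in $E$, $\Delta$ and the $\phi_i^{(k)}$. They are therefore real-analytic in $(W,\bar x)$.

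By Theorem 3, the pair $(r^{(1)},r^{(2)})$ differs for $h$ and $g$ at some working point of the probe circuit, supplemented with $n-9$ isolated nodes. So it differs almost everywhere, and Proposition 1 applies. ∎

## 4 Conclusions and Discussion

For a shared admissible response function, the first three orders of the loop expansion give a complete hierarchy. Tree-level integrated cumulants depend only on its area. One-loop diagrams retain exactly its Nyquist measure. The rates of the probe circuit up to two loops determine the function itself. The pair (10) shows that the second loop cannot be replaced by larger networks, other gain functions or integrated cumulants of higher order.

No external clock enters the measurement. All inputs are constant, and every filter in the probe circuit is built from the unknown response function. Spiking noise supplies the frequencies, and the curvature of the gain function adds them.

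The results have several limits. They establish uniqueness for known weights and a known gain function, and give no bound on the recording time needed for an estimate. The link between diagrams and exact statistics is proved here for firing rates, with bounded gain and weak coupling. For higher cumulants, Theorem 1 is a statement about the diagrams. Networks with a different response function at each synapse are not covered.

We also do not claim that nine nodes are necessary. For one-loop rates, two nodes are necessary and sufficient to obtain the Nyquist measure. It remains open whether the two-loop rate curve of a single self-coupled neuron already determines its response function.

## Abbreviations

LNP, linear-nonlinear Poisson
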